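# Defense of Scattered Regions Against Smart Invaders with Commuting Sweeping Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work asks how fast $n$ defenders with line sensors of length $2r$ must move to keep smart invaders out of a planar region that has more separate parts than there are defenders. The invaders start outside a bounded set chosen by the defenders. A defender can expand the cleared area around one part and serve other parts while that area shrinks. For $k>n$ equal disks on a closed tour whose legs all equal the least spacing $D$, we find the critical speed over all protocols, asymptotically as the sensors and disks become small relative to $D$ with $n,k$ fixed. For one defender and two points it is $(1+o(1))\sqrt{2\pi D/((1-\ln 2)r)}$ times the invader speed. For an arbitrary compact region we determine the critical speed up to logarithmic factors and constants depending on $n$. For Cantor sets of dimension $d<1$ that are Ahlfors regular, it is $r^{-1/(2-d)+o(1)}$ for every fixed team. For other regions, each added defender lowers the exponent.

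## I. Introduction

This paper studies the guaranteed defense of a region that is too scattered for the defenders to stay with all of it. The invaders know the defense plan, move at speed at most $V_T$, and remain unseen until a sensor touches them. The defenders move at speed at most $V_s$ and carry line sensors of length $2r$.

Francos and Bruckstein [1] studied this problem for one disk. They showed that defenders who exceed a critical speed can also expand the protected disk, and they treated expansion as a goal of its own. Expansion has another use: a disk that has been expanded by $h$ can be left alone for a time $h/V_T$. We ask how much this allows a team to defend.

It changes the order of the critical speed. Enclosing two small regions at distance $D$ in one protected disk requires a speed ratio of order $D/r$. Commuting between them requires only order $\sqrt{D/r}$. We find the optimal constant, and then treat arbitrary compact regions.

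### A. Overview of Related Research

Guaranteed sweeps of a disk are designed by McGee and Hedrick [2] and by Francos and Bruckstein [1], [3], [4]. The benchmark in [1] for a disk of radius $R_0$ is $V_{LB}=\pi R_0V_T/(nr)$, obtained by comparing swept area with lost area. Boergens [5] obtains exact and asymptotic optima for one guard in a corridor. In these works the defenders stay with a single front.

Bressan and coauthors [6], [7] study a spreading contamination from which a bounded area can be removed per unit time, and give isoperimetric conditions for eradication. Their effort can be divided freely among distant places, so travel has no cost.

Travel is central in patrol scheduling, where sites have prescribed weights or revisit deadlines. Alamdari, Fata and Smith [8] give logarithmic approximations for one robot, and Afshani et al. [9] treat teams. Constant factors on trees appear in [10]. In our problem the deadlines are not prescribed. The defenders earn them by sweeping, and the cleared areas of nearby sites can merge.

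### B. Contributions

- We prove a lower bound for widely separated disks that accounts for both sweeping and travel and applies to every protocol (Theorem 1).
- We give a touring protocol that meets this bound asymptotically for $k>n$ equal disks on a tour whose legs all equal the least spacing. It also meets the bound for one defender and two disks of unequal radii (Theorems 2 and 3).
- We determine the critical speed of every compact planar region, up to logarithmic factors and constants depending on $n$, by a static covering problem (Theorem 4).
- We compute the small-sensor exponent for regular Cantor sets, where it is independent of $n$, and for $\{0,1,\frac12,\frac13,\dots\}$, where it is $(n+1)/(2n+1)$ (Theorem 5).

### C. Paper Organization

Section II gives the model. Section III proves the universal bound, and Section IV shows when it is attained. Section V treats arbitrary regions. Section VI compares two kinds of scattered regions, and Section VII compares the results with single-front defense. Two calculations are deferred to the appendices.

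## II. Commuting-Based Defense

Choose the time unit so that $V_T=1$, and write $v=V_s/V_T$. We denote the closed disk by $B(p,\rho)$, the area of $E$ by $|E|$, and its closed $h$-neighborhood by $E^{+h}$.

A *protocol* specifies $n$ continuously moving segments of length $2r$ for all $t\ge0$. As in [1], speed is measured at the center of a sensor, which we call the defender's position. An invader is a path of speed at most $1$. It is detected when it lies on a sensor.

A protocol *defends* a nonempty compact set $K$ if there is a compact set $U$ such that no invader starting outside $U$ ever reaches $K$ undetected. The *critical speed* $v_n(K)$ is the infimum of the speeds at which $n$ defenders can defend $K$.

The *protected set* $X(t)$ consists of the points that no undetected invader can occupy at time $t$. Thus defense means $K\subset X(t)$ for all $t$. The natural unit of length is

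$$\bar R=\frac{rv}{\pi},$$

the radius at which a disk loses area as fast as one defender sweeps it.

### A. Comparison to Related Research

In [1] the initially protected set is the guarded disk itself. Here some initial margin is unavoidable, since an unattended part of $K$ would otherwise be entered at once. Our lower bounds hold however large $U$ is.

Several ingredients have precedents. Lemma 1 is a finite-step form of the area argument in [3], and Lemma 2 adapts the same-direction spiral sweep of [4]. Charging each site separately for its travel resembles the lower bounds for lot scheduling with setup times [11]. The greedy partition and the round-robin schedule in Section V adapt ideas of [8], [9]. The main new steps are the sharp accounting in Theorem 1 and Lemma 3, which extracts revisit deadlines from an arbitrary defense protocol.

## III. A Universal Bound on Sweeping and Travel

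In all lower bounds we replace each sensor by the closed disk of radius $r$, which only helps the defenders. Then $X(t)$ is closed, because small translates of an undetected path are undetected. It is bounded, because distant stationary invaders are undetected.

We use two standard facts. The Brunn–Minkowski inequality gives $|E^{+h}|\ge\pi(y+h)^2$ for a nonempty compact set of area $\pi y^2$. Also, the $h$-neighborhood of a curve of length $L$ has area at most $2hL+\pi h^2$.

**Lemma 1.** *Suppose a protocol of speed $v\ge31$ defends $K$, and let $\tau=r/\sqrt v$. Call the $(r+\tau)$-neighborhood of a defender's track during $[t,t+\tau]$ its tube. Then*

$$X(t+\tau)^{+\tau}\subset X(t)\cup\{\text{the }n\text{ tubes}\}.\tag{1}$$

*Each tube has area at most $2\pi\kappa\bar R\tau$, where $1\le\kappa\le2$ and $\kappa\to1$ as $v\to\infty$. For all large $t$,*

$$|X(t)|\le9\pi n^2\bar R^2.\tag{2}$$

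*Proof.* An undetected invader within $\tau$ of $X(t+\tau)$ at time $t$ can run straight into that set by time $t+\tau$. It must be detected on the way, so it started in a tube. This proves (1). The tube estimate holds with

$$\kappa=1+v^{-1/2}+\tfrac\pi2v^{-1/2}(1+v^{-1/2})^2.$$

Write $|X(t)|=\pi y(t)^2$. Then $(y(t+\tau)+\tau)^2\le y(t)^2+4n\bar R\tau$. Hence $y(t+\tau)>3n\bar R$ implies $y(t)^2\ge y(t+\tau)^2+2n\bar R\tau$. Iterating backward and using the boundedness of $y$ on $[0,\tau]$ proves (2). ∎

For $0\le b<x<1$ define

$$J(b,x)=\int_b^x\frac{x-y}{1-y}\,dy=x-b-(1-x)\ln\frac{1-b}{1-x},$$

and put $J(b,x)=0$ for $x\le b$. In units of $\bar R$, the next proof shows that if every visit to a disk of radius $b$ costs travel time $J(b,x)$, then that disk occupies asymptotically at least $x$ defenders on average.

**Theorem 1.** *Fix $n,k$ and numbers $b_i,x_i\ge0$, $1\le i\le k$, with $\sum x_i>n$. Assume that each $i$ satisfies $x_i\le b_i$ or $x_i<1$, and let $J_i=J(b_i,x_i)$. There is a constant $C_0$ such that, if $v\ge C_0$ and*

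$$|p_i-p_{i'}|\ge\bar R\Big(C_0+v\,\frac{J_i+J_{i'}}2\Big)\qquad(i\ne i'),\tag{3}$$

*then no protocol of $n$ defenders with speed $v$ defends $\bigcup_iB(p_i,b_i\bar R)$.*

*Proof.* Suppose one does. Scale length and time so that $\bar R=1$. Then $r$, $\tau$ and $v\tau$ tend to $0$ as $v\to\infty$. We will choose a small $\eta\in(0,1)$, then a large $\Lambda\ge2+\max b_i$, and then a large $C_0\ge7\Lambda$.

Start the clock once (2) holds, and consider $N$ steps beginning at the times $t_j=j\tau$. Put $T=N\tau$. Below, $O(1)$ denotes a quantity bounded as $N\to\infty$.

*1) The time budget.* The *zones* $B(p_i,3\Lambda)$ are disjoint. For each defender, list the steps that it begins inside a zone, and split the list into maximal runs with the same zone. All steps from the first to the last member of a run form a *visit*. Let $u_{ij}$ be the number of visits to site $i$ that contain step $j$. Let $M_i$ be the number that begin before time $T$.

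Between consecutive visits to sites $i$ and $i'$, a defender spends a time of at least

$$\frac{|p_i-p_{i'}|-6\Lambda}{v}-\tau\ge\frac{J_i+J_{i'}}2.$$

Therefore

$$\sum_i\Big(\tau\sum_{j<N}u_{ij}+J_iM_i\Big)\le nT+O(1).\tag{4}$$

*2) The area near one site.* Fix $i$ and drop it from the notation. For $s\in[\Lambda,2\Lambda]$ define $y_j$ and $a_j$ by

$$\pi y_j^2=|X(t_j)\cap B(p,s-\tau)|,\qquad \pi y_j^2+a_j=|X(t_j)\cap B(p,s)|.$$

Then $b\le y_j\le2\Lambda$. By (2), the average of $a_j$ over $s$ is at most $9\pi n^2\tau/\Lambda$. Fix an $s$ with $\sum_{j<N}a_j\le9\pi n^2T/\Lambda$.

Only the tubes of visiting defenders meet $B(p,s)$. Thus (1) and Brunn–Minkowski give $\pi(y_{j+1}+\tau)^2\le\pi y_j^2+a_j+2\pi\kappa\tau u_j$. It follows that

$$\tfrac12(y_{j+1}^2-y_j^2)\le\tau(u_j-y_{j+1})+e_j,\qquad e_j\ge0,\quad\sum_{j<N}e_j\le\sigma T,\tag{5}$$

where $\sigma=5n^2/\Lambda+n(\kappa-1)$. We may assume $\sigma\le1$.

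By (5), the total variation of $y_j^2$ is at most $4(n+\sigma)T+O(1)$. Since $|y_{j+1}-y_j|^2\le|y_{j+1}^2-y_j^2|$, Cauchy–Schwarz gives, for large $N$,

$$\tau\sum_{j<N}|y_{j+1}-y_j|\le3\sqrt{n\tau}\,T.\tag{6}$$

If $x\le b$, summing (5) already gives

$$xT\le\tau\sum_{j<N}u_j+\sigma T+O(1).\tag{7}$$

*3) A potential for the case $b<x<1$.* Take $\eta<x$. Put $g_\pm(y)=1$ for $y\ge x$, and for $0\le y\le x$ put

$$g_+(y)=\frac{1-x}{1-y},\qquad g_-(y)=\frac{x}{\max(y,\eta)}.$$

These functions are continuous, and $0<g_+\le1\le g_-\le1/\eta$. Let $F_\pm(y)=\int_x^yg_\pm(z)z\,dz$. For $z\le x$ we have $(g_-(z)-g_+(z))z\le(x-z)/(1-z)$. Hence

$$0\le F_+(y)-F_-(y)\le J\qquad(y\ge b).\tag{8}$$

In step $j$ use the sign $+$ if $u_j\ge1$ and the sign $-$ if $u_j=0$. By Cauchy's mean value theorem and (5), some $\xi$ between $y_j$ and $y_{j+1}$ satisfies

$$F_\pm(y_{j+1})-F_\pm(y_j)\le\tau g_\pm(\xi)(u_j-\xi)+\frac{\tau|y_{j+1}-y_j|+e_j}{\eta}.\tag{9}$$

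The definitions give $g_\pm(\xi)(u_j-\xi)\le u_j-x$, unless $u_j=0$ and $\xi<\eta$. In that exceptional case the inequality fails by at most $1$.

In an exceptional step, $B(p,\eta)$ is not entirely protected at one of the times $t_j,t_{j+1}$. An invader can then run to $p$ within time $\eta$, and must be detected in $B(p,\eta)$. Since $u_j=0$, a visit begins in $(t_j,t_j+\eta+\tau]$. For $\tau\le\eta$, the exceptional steps therefore have total duration at most $2\eta(M+1)$.

The sign changes from $-$ to $+$ at most $M$ times. By (8), the left sides of (9) thus sum to at least $-JM-O(1)$. Using (6), we obtain

$$xT\le\tau\sum_{j<N}u_j+JM+2\eta M+\frac{\sigma+3\sqrt{n\tau}}{\eta}\,T+O(1).\tag{10}$$

*4) Conclusion.* If $J_i>0$, then (4) gives $M_i\le nT/J_i+O(1)$. Sum (7) and (10) over the sites, apply (4), and let $N\to\infty$. This yields

$$\sum_ix_i\le n+2\eta n\sum_{J_i>0}\frac1{J_i}+\frac{k(\sigma+3\sqrt{n\tau})}{\eta}.$$

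Choosing $\eta$, $\Lambda$ and $C_0$ in that order makes the error terms smaller than $\sum x_i-n$, a contradiction. ∎

## IV. Touring Defense Sweep Process

### A. The Expansion Task

Our protocols keep a *certified radius* $\rho$ at each site $p$, meaning that $B(p,\rho)\subset X(t)$. Without sweeping it decreases at unit rate, and it may be lowered at will. The following maneuver, a *lap*, adds $2r$ to it.

**Lemma 2.** *Let $v\ge31$ and $\rho\ge r$. Suppose $B(p,\rho)$ is protected and a radial sensor covers the distances $[\rho,\rho+2r]$ from $p$. After a time*

$$\theta=\frac{2\pi(\rho+r)}{v-5}+\frac{2r}{v+1},$$

*the defender can restore this situation with $\rho+2r-\theta$ in place of $\rho$.*

*Proof.* Let $T=2\pi(\rho+r)/(v-5)$, so that $T\le\rho/2$. During $[0,T]$ let the sensor cover the distances $[\rho-t,\rho+2r-t]$ and revolve about $p$ at angular speed $(v-1)/(\rho+r)$. Its center has speed at most $v$.

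Consider an invader that starts outside $B(p,\rho)$ and is in $B(p,\rho+2r-T)$ at time $T$. At every $t\in[0,T]$, its distance from $p$ lies in the sensor's range. That distance is at least $\rho/2$, so its angular speed is at most $2/\rho\le4/(\rho+r)$. The sensor gains an angle of at least $2\pi$ on it, and therefore meets it.

Thus $B(p,\rho+2r-T)$ is protected at time $T$. Moving outward at speed $v$, the sensor's inner tip reaches the shrinking boundary after a further time $2r/(v+1)$. ∎

Take $\bar R=1$ and let $v\to\infty$. A lap at radius $y$ lasts $2r(y+o(1))$ and changes the radius by $2r(1-y+o(1))$, uniformly on compact subsets of $(0,\infty)$. Since $r\to0$, consecutive laps form an Euler scheme for

$$\dot y=\frac1y-1.\tag{11}$$

From a fixed positive initial value, the certified radius converges to the solution of (11) uniformly on bounded time intervals.

### B. The Defense Task and Critical Speed Analysis

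For $n<k$ and $0\le\beta\le n$ define

$$G(\beta)=n-\beta-(k-n)\ln\frac{k-\beta}{k-n}.$$

This function is strictly decreasing, and $G(n)=0$. Given $b_i\in[0,1)$ with $\beta=\sum b_i<n$, put

$$P=\ln\frac{k-\beta}{k-n},\qquad x_i=1-(1-b_i)e^{-P}.\tag{12}$$

Substitution gives

$$b_i<x_i<1,\qquad\sum x_i=n,\qquad\sum J(b_i,x_i)=G(\beta).\tag{13}$$

**Theorem 2.** *Fix $n<k$, numbers $b_i\in[0,1)$ with $\beta=\sum b_i<n$, and $\ell<G(\beta)$. For all large $v$, $n$ defenders can defend any $k$ disks $B(p_i,b_i\bar R)$ whose centers lie on a closed tour of length at most $\ell v\bar R$.*

**Theorem 3.** *Fix $n<k$. Let $K=\bigcup_{i=1}^kB(p_i,R_i)$ with $R_i\ge0$, and let $D$ be the least distance between centers. Assume one of the following:*

*(a) the radii are equal, and some closed tour through the centers has all $k$ legs of length $D$;*

*(b) $k=2$ and $n=1$.*

*Let $v_\circ$ be the unique solution with $v_\circ>\pi\sum R_i/(nr)$ of*

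$$\frac{\pi kD}{rv_\circ^2}=G\Big(\frac{\pi\sum R_i}{rv_\circ}\Big).\tag{14}$$

*Then $v_n(K)/v_\circ\to1$ as $(r+\max R_i)/D\to0$.*

Case (a) includes regular polygons and square grids with an even number of sites. For point sites, (14) becomes

$$v_n(K)\sim\sqrt{\frac{\pi D}{r\,\Phi(n/k)}},\qquad\Phi(x)=x+(1-x)\ln(1-x).\tag{15}$$

*Proof of Theorem 2.* Take $\bar R=1$. Increase all $b_i$ slightly, preserving the hypotheses. They are now positive, and it suffices to keep the certified radii above $b_i-o(1)$. Define $P$ and $x_i$ by (12). The solution of (11) passes from $b_i$ to $x_i$ in time

$$s_i=\int_{b_i}^{x_i}\frac{y\,dy}{1-y}=P-(x_i-b_i).$$

Hence $nP-\sum s_i=G(\beta)$. Choose $\varepsilon>0$ with $\ell+2k\varepsilon<G(\beta)$ and $s_i+\varepsilon<P$ for all $i$.

Form an itinerary of period $nP$ along the tour. It has a window of length $s_i+\varepsilon$ at site $i$, and allows each leg at least its travel time plus $\varepsilon$. The extra time covers positioning, which takes $O(1/v)$. The defenders follow this itinerary with delays $0,P,\dots,(n-1)P$. A window therefore opens at each site once every $P$ time units.

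When a window opens, lower the certified radius to $b_i$ and perform as many laps as fit. For large $v$, the radius stays above $b_i-o(1)$ and exceeds $x_i$ when the window closes. Before the next window it falls by $P-s_i-\varepsilon<x_i-b_i$, so the process can be repeated forever. The choice $U=\bigcup B(p_i,1+P)$ protects each site until its first full window. ∎

*Proof of Theorem 3.* The left side of (14) decreases to $0$ as $v_\circ$ grows. The right side is nondecreasing and positive, and is the smaller side near the lower end of the range. So $v_\circ$ exists and is unique. Since $G\le G(0)$, we have $v_\circ\to\infty$.

Take any sequence of instances as in the statement. Pass to a subsequence on which $\pi R_i/(rv_\circ)\to b_i^\circ$, and let $\beta^\circ=\sum b_i^\circ\le n$. In both cases $b_i^\circ\le\beta^\circ/n$. At speed $v=\lambda v_\circ$,

$$\frac{R_i}{\bar R}\to\frac{b_i^\circ}\lambda,\qquad\frac{kD}{v\bar R}\to\frac{G(\beta^\circ)}{\lambda^2}.$$

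Let $\lambda>1$. Then $b_i^\circ/\lambda<1$, $\beta^\circ/\lambda<n$, and $G(\beta^\circ)/\lambda^2<G(\beta^\circ/\lambda)$. Theorem 2, with slightly larger parameters, shows that this speed eventually suffices.

Let $\lambda<1$ and $\beta^\circ<n$. Put $b_i=b_i^\circ$, so that eventually $R_i\ge b_i\bar R$. Increase the $x_i$ of (12) by a common small amount. By (13), we then have $\sum x_i>n$ and $\sum J_i<G(\beta^\circ)/\lambda^2$. In both (a) and (b), $(J_i+J_{i'})/2$ equals the mean of $J_1,\dots,J_k$ whenever $i\ne i'$. Hence (3) eventually holds, and Theorem 1 rules out this speed.

Finally, let $\lambda<1$ and $\beta^\circ=n$. Then $\bar R\sim\lambda\sum R_i/n=o(D)$. Theorem 1 applies with $x_i=b_i=b_i^\circ/\sqrt\lambda$ and $J_i=0$, and again rules out this speed. ∎

### C. Numerical Values

Formula (15) has the form $v_n(K)\sim c\sqrt{D/r}$, with the following coefficients.

| $n/k$ | 1/8 | 1/4 | 1/3 | 1/2 | 2/3 | 3/4 |
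|---|---|---|---|---|---|---|
| $c$ | 19.62 | 9.58 | 7.06 | 4.53 | 3.23 | 2.79 |

For equal disks, (12) gives $x_i=n/k$. The process thus expands each disk to about the radius that its share $n/k$ of the team could hold according to the area balance, and then leaves it.

## V. Multiscale Defense Sweep Process

For a general region, the defenders must decide which points to enclose together and how often to return to them. For $w\ge2$, call a bounded set $S$ *$w$-serviceable* if it is empty or is covered by finitely many disks $B(c_i,\rho_i)$ such that:

- **(S1)** $\sum\rho_i\le rw$.
- **(S2)** $\rho_i\ge\max(r,\operatorname{diam}S/w)$ for every $i$.
- **(S3)** For every $h>0$, the centers of the disks with $\rho_i\le h$ lie on a curve of length at most $wh$.

The first condition limits the sweeping. The second leaves time to cross $S$, and the third leaves time to revisit the small disks. Let $W_n(K)$ be the infimum of the $w\ge2$ for which $K$ is a union of $n$ such sets.

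**Theorem 4.** *There are an absolute constant $C$ and constants $c_n>0$ such that, for every nonempty compact $K\subset\mathbb R^2$ and every $r>0$, the number $W=W_n(K)$ satisfies*

$$c_n\frac{W}{\ln^2W}\le\max(v_n(K),2)\le CW\ln W.$$

The next two subsections prove the two inequalities.

### A. The Defense Task

It suffices to defend a $w$-serviceable set $S$ with one defender of speed $O(w\ln w)$. Discard the disks that miss $S$, and let $\rho_0$ be the least remaining radius. Any two centers are within $\operatorname{diam}S+2rw\le3w\rho_0$ of each other. Round the radii up to the form $2^j\rho_0$. This gives $m=O(\ln w)$ classes, and the class of radius $\rho$ has at most $2rw/\rho$ disks.

The class of radius $\rho$ is served in periods of length $\rho$. At the start of a period, its certified radii are lowered to $3\rho$. Its work consists of a closed polygonal tour of its centers and $\lceil\rho/(2r)\rceil\le\rho/r$ laps at each center. The defender goes out from the center before each lap and returns afterward.

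If this work is completed within the period, the certified radii stay in $[2\rho,5\rho]$ and end at $3\rho$ or more. By (S3), the tour has length at most $2w\rho$. Each lap takes time $O(\rho/v)$. The whole work therefore takes time $O(w\rho/v)$.

Set $v=C_1wm$, and give the classes time slots of length $\rho_0/m=C_1w\rho_0/v$ in cyclic order. In each slot the defender returns to the place where it suspended that class and resumes. It never begins a lap that it cannot finish in the slot.

Returning costs at most $3w\rho_0/v$. Postponing a lap wastes $O(\rho/v)=O(w\rho_0/v)$, because $\rho\le2rw$. A period contains $\rho/\rho_0$ slots of the class, which supply working time $(C_1-O(1))w\rho/v$. This is enough for a large absolute $C_1$. Taking $U$ to be the union of the tripled disks completes the proof of the upper bound. ∎

### B. Critical Speed Analysis

Suppose a protocol of speed $v\ge31$ defends $K$. We prove $W=O_n(v\ln^2v)$. Applying this with $v=16\max(v_n(K),2)$ gives the lower bound.

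*1) Revisit deadlines.* Let $H_h(S)$ be the infimum of $\sum\rho_i$ over finite covers of $S$ by disks of radii $\rho_i\ge h$. It is subadditive in $S$, and $H_{2h}\le2H_h$. A nonempty set has $H_h(S)\ge h$.

**Lemma 3.** *There are a time $t_0$ and a number $\Omega=C_nrv\ln v$, with $C_n\ge1$ depending only on $n$, with the following property. If $t\ge t_0$, $h\ge r$, $S\subset K$ and $H_h(S)>\Omega$, then during $[t,t+h]$ some defender comes within $2h$ of a point of $S$.*

*Proof.* Suppose no defender does. By Appendix A, there is a finitely supported measure $\mu$ on $S$ with $\mu(S)\ge H_h(S)/18$ and $\mu(B(z,s))\le s$ for all $z$ and all $s\ge h$.

Let $s_1=h+r\lceil v\rceil$. For $x\in S$ and $|q|\le1$, consider the path that is at $x+sq$ at time $t+h-s$, for $0\le s\le s_1$. Weight these paths by $\mu$ times the uniform probability on the unit disk. At any $s\ge h$, their positions have density

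$$\frac{\mu(B(z,s))}{\pi s^2}\le\frac1{\pi s}.$$

None of them meets a sensor while $s\le h$. Consider a path that meets one while $h+jr\le s\le h+(j+1)r$. At $s=h+jr$ it lies within $2r$ of one of $n$ tracks of length at most $vr$. The paths that meet a sensor therefore have weight at most

$$\sum_{j=0}^{\lceil v\rceil-1}\frac{n(4vr^2+4\pi r^2)}{\pi(j+1)r}=O(nrv\ln v).$$

Every other path must start in $X(t+h-s_1)$, since otherwise an undetected invader could follow it into $K$. Choose $t_0$ so that (2) holds from time $t_0-r\lceil v\rceil$ onward. These paths then have weight at most $9n^2\bar R^2/s_1\le9n^2\bar R$. Hence $H_h(S)\le18\mu(S)\le\Omega$ for a suitable $C_n$, a contradiction. ∎

*2) Division among the defenders.* Call the numbers $2^j\Omega/v$, $j\ge0$, *scales*. For a scale $h$, call $S$ *$h$-heavy* if $\operatorname{diam}S\le vh$ and $H_h(S)>\Omega$. No set is heavy at the smallest scale, and every singleton is heavy at the first scale above $\Omega$.

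Put $A_0=0$, $A_a=2a(A_{a-1}+1)$ and $A=A_n+3$. For $a=1,2,\dots$, as long as points of $K$ remain, let $h_a$ be the least scale at which the remainder has a heavy subset $S_a$. Remove the set $K_a$ of all remaining points within distance $Avh_a$ of $S_a$.

The $h_a$ are nondecreasing and lie in $[2\Omega/v,2\Omega]$. In particular, $h_a\le vh_i$ for all $a,i$. The set $K_a$ splits into $O(A^2)$ sets of diameter at most $vh_a/2$, none of which is $(h_a/2)$-heavy. Thus

$$\operatorname{diam}K_a\le(2A+1)vh_a,\qquad H_{h_a}(K_a)=O_n(\Omega).\tag{16}$$

We claim that at most $n$ sets are removed. This follows from the next statement, which is impossible for $a=n+1$.

> If $a\le n+1$ and $S_a$ is defined, then at every time $t\ge t_0$ there are distinct defenders $f_t(1),\dots,f_t(a)$ with $f_t(i)$ within $A_avh_i$ of $S_i$.

We argue by induction, the case $a=0$ being empty. Let $f$ denote the assignments for $a-1$, and fix $t$. By Lemma 3, some defender $d_0$ is within $2h_a$ of $S_a$ at a time $t'\in[t,t+h_a]$. At that time it is farther than $(A-2)vh_i$ from $S_i$ for every $i<a$. So $d_0$ is not in the image of $f_{t'}$.

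As long as $d_l=f_t(i)$ for some $i$, define $d_{l+1}=f_{t'}(i)$. Both assignments are injective and $d_0$ is outside the image of $f_{t'}$, so the sequence does not repeat. After at most $a-1$ steps it reaches a defender outside the image of $f_t$.

At time $t$, the defender $d_0$ is within $2vh_a$ of $S_a$. Consecutive defenders in the sequence are then within $(2A_{a-1}+2)vh_a$ of each other, because $\operatorname{diam}S_i\le vh_a$ and nobody moves more than $vh_a$ between $t$ and $t'$. The last defender is thus within $A_avh_a$ of $S_a$. Taking it as $f_t(a)$ completes the induction.

*3) Construction of the covers.* Fix $a$, and let $\Gamma_h$ be the union of the defenders' tracks during $[t_0,t_0+h]$. For each scale $h\ge h_a$, let $E_h$ be the set of points of $K_a$ farther than $2h$ from $\Gamma_h$. By Lemma 3, $H_h(E_h)\le\Omega$. In particular, $E_h$ is empty for $h>\Omega$.

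Cover each nonempty $E_h$ by disks of radii at least $h$ and total radius at most $2\Omega$. Add a cover of $K_a$ given by (16). There are $O(\ln v)$ covers, with total radius $O_n(\Omega\ln v)$.

For each $x\in K_a$, select a largest disk containing $x$ among all these covers. Let $\rho$ be its radius, and let $h$ be the scale in $(\rho,2\rho]$. By maximality $x\notin E_h$, so $x$ is within $4\rho$ of $\Gamma_{2\rho}$. Each selected disk is therefore contained in a disk of radius $6\rho$ centered on $\Gamma_{2\rho}$. Replace it by one such disk, and discard the unselected disks.

This cover of $K_a$ satisfies (S1) with $w=O_n(v\ln^2v)$. It satisfies (S2) by (16), since all radii are at least $h_a\ge r$.

For (S3) we may assume $h\ge h_a$. The centers of the disks of radius at most $h$ lie on $\Gamma_h$ and within $h$ of $K_a$. Traverse each track that contains such a center at most twice, and join these tracks by segments between centers. The resulting curve has length at most $n(2vh+\operatorname{diam}K_a+2h)=O_n(vh)$. Thus every $K_a$ is $O_n(v\ln^2v)$-serviceable, and Theorem 4 follows. ∎

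## VI. Comparative Analysis of Scattered Regions

For the point sites of (15), the critical speed grows like $r^{-1/2}$ as the sensors shrink. For a fixed disk it grows like $r^{-1}$. Theorem 4 identifies intermediate laws.

**Theorem 5.** *Fix $n$ and $K$, and let $r\to0$.*

*(a) Suppose $K$ is Ahlfors regular of dimension $d\in(0,1)$. That is, it has positive diameter and carries a probability measure with $\mu(B(x,s))\asymp s^d$ for $x\in K$ and $0<s\le\operatorname{diam}K$. Then*

$$v_n(K)=r^{-1/(2-d)+o(1)}.$$

*(b) If $K=\{0\}\cup\{1/j:j\ge1\}$, placed on a line in the plane, then*

$$v_n(K)=r^{-(n+1)/(2n+1)+o(1)}.$$

The proof is given in Appendix B. A regular Cantor set looks alike everywhere, and dividing it among finitely many defenders does not change the exponent. The set in (b) has shorter and shorter distances near $0$. Assigning the defenders to different ranges of distances gives the exponents $2/3,3/5,4/7,\dots$ for $n=1,2,3,\dots$

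## VII. Comparison to State-of-the-Art Single-Front Defense Strategies

Consider two defenders and four point sites at the corners of a square of side $D$. The protocols of [1] apply after the sites are enclosed in a disk of radius $D/\sqrt2$. For that disk, the benchmark $V_{LB}$ is already about $1.11\,(D/r)V_T$. By Theorem 3, the critical speed for the four sites is asymptotically $4.53\sqrt{D/r}\,V_T$. For $D/r=10^4$, these two expressions are about $11{,}100\,V_T$ and $453\,V_T$.

Adding the single-disk benchmarks over the separate disks gives $\pi\sum R_i/(nr)$, which vanishes for point sites. In the setting of Theorem 3, equation (14) shows that this sum is asymptotically correct exactly when $\sum R_i\gg\sqrt{rD}$. When $\sum R_i\ll\sqrt{rD}$, the radii do not affect the leading term and (15) applies. Equation (14) describes the whole transition.

## VIII. Conclusions and Future Research Directions

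Expansion allows defenders to leave a region unattended, and so to defend more regions than their number. For small, widely separated disks arranged as in Theorem 3, the touring process is asymptotically optimal among all protocols. For every compact region and fixed team size, a static covering problem gives the critical speed up to logarithmic factors. The protocols use line sensors, while the lower bounds hold even for disk sensors.

We have not determined the leading constant for irregular finite configurations, where it may pay to visit sites at unequal frequencies. We also do not know whether the logarithmic factors in Theorem 4 can be removed.

## Appendix A

This appendix constructs the measure used in Lemma 3. It is Frostman's construction [12, Theorem 8.8], stopped at scale $h$.

Use nested grids of half-open squares of sides $2^jh$, placed so that one square contains $S$. Put mass $h$ at one point of $S$ in each square of side $h$ that meets $S$. Proceed through the larger sizes. Whenever a square has mass greater than its side, scale the mass inside it down to equal its side.

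At the end, every square has mass at most its side, and each point of $S$ lies in a square whose mass equals its side. The maximal such squares are disjoint and cover $S$. Each lies in a disk whose radius is its side, so the total mass is at least $H_h(S)$. A disk of radius $s\ge h$ meets at most nine grid squares with side in $[s,2s)$, and so has mass at most $18s$. Dividing by $18$ gives $\mu$.

## Appendix B

This appendix proves Theorem 5. By Theorem 4, it suffices to find the order of $W_n(K)$. Constants may depend on $K$ and $n$.

*(a) Upper bound.* Let $h=r^{1/(2-d)}\ge r$. Choose nested maximal $2^jh$-separated subsets of $K$ for $j\ge0$, until one point remains. Level $j$ has $O((2^jh)^{-d})$ points. Joining each point to a nearest point of the next level gives a tree of length $O\big(\sum_j(2^jh)^{1-d}\big)=O(1)$.

The disks of radius $h$ about the points of level $0$ cover $K$. Their total radius is $O(h^{1-d})=O(r/h)$, and their centers lie on a curve of bounded length. Hence $W_n(K)=O(1/h)$.

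*(a) Lower bound.* If $K$ is a union of $n$ sets that are $w$-serviceable, one of them has outer measure at least $1/n$. Its diameter is then at least some $c>0$. Its disks have radii at least $c/w$, so

$$\frac1n\le C\sum\rho_i^d\le C(c/w)^{d-1}rw.$$

Thus $w\ge c'r^{-1/(2-d)}$.

*(b) Upper bound.* Let $Q=r^{-1/(2n+1)}\ge4$. For $1\le a\le n$, let piece $a$ consist of the points $1/j$ with $Q^{a-1}\le j<Q^a$, each covered by its own disk of radius $Q^{-n-a}\ge r$. Add the remaining points to piece $n$, and cover them by $B(0,Q^{-n})$. Piece $a$ and its centers lie in $[0,Q^{1-a}]$, and its total radius is at most $2Q^{-n}$. Conditions (S1)–(S3) hold with $w=2Q^{n+1}$.

*(b) Lower bound.* Suppose $K$ is a union of $n$ pieces that are $w$-serviceable, where $w=cQ^{n+1}$ and $c>0$ is small. Then $rw=cQ^{-n}$ and $rw^2=c^2Q$. For $0\le a\le n$, let

$$I_a=\{1/j:Q^a\le j<2Q^a\}.$$

This block has at least $Q^a/2$ points, spaced at least $1/(4Q^{2a})$ apart.

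A piece that meets both $I_a$ and an earlier block has diameter at least $Q^{1-a}/4$. By (S1) and (S2), it has at most $4c^2Q^a$ disks. A disk of radius $\rho$ contains at most $1+8\rho Q^{2a}$ points of $I_a$. The piece therefore contains at most $(4c^2+8c)Q^a$ of these points, which is less than a fraction $1/n$ of $I_a$ for small $c$.

For each $a$, some piece contains at least a fraction $1/n$ of $I_a$, and this piece meets no earlier block. That gives $n+1$ distinct pieces, a contradiction. Hence $W_n(K)\asymp Q^{n+1}=r^{-(n+1)/(2n+1)}$. ∎
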